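# A short proof of the stability criteria for error bounds of semi-infinite convex constraint systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a consistent system of convex inequalities in $\mathbb R^n$, indexed continuously by a compact set. Ngai, Kruger and Théra characterized by subdifferential conditions when its local and global error bound constants stay bounded under small perturbations. The perturbations must preserve feasibility and, at a sharp minimum, keep the active constraints active. We give a short elementary proof of both characterizations. Sufficiency reduces to estimating a convex function along a chord, and necessity follows from linear perturbations vanishing at one fixed point.

**Mathematics Subject Classification:** 49J52, 90C25, 90C31, 90C34

**Key words:** error bounds, Hoffman constants, Slater condition, semi-infinite systems

## 1 Introduction

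The purpose of this note is to simplify the proof of the stability theorems of Ngai, Kruger & Théra [10] for the constraints

$$f_t(x)\le 0\quad (t\in T),\qquad x\in\mathbb R^n. \tag{1}$$

Here $T$ is a nonempty compact Hausdorff space, $F(t,x):=f_t(x)$ is real-valued and continuous on $T\times\mathbb R^n$, and each $f_t$ is convex. We call such an $F$ a *system* and write

$$f(x):=\max_{t\in T}f_t(x),\qquad T_f(x):=\{t: f_t(x)=f(x)\},\qquad S_F:=\{x: f(x)\le0\}.$$

The symbols $g_t$, $g$, $T_g$, $S_G$ refer in the same way to a second system $G$. The norm on $\mathbb R^n$ is arbitrary. Subgradients are measured in the dual norm, whose closed unit ball is $B^*$. The open ball with center $y$ and radius $R$ is $B(y,R)$.

An *error bound* for (1) is an estimate

$$d(x,S_F)\le c\,\max\{f(x),0\}. \tag{2}$$

The infimum of the constants $c>0$ for which (2) holds for all $x$ is denoted by $c_{\min}(F)$. If (2) is required only near $\bar x$, the infimum is denoted by $c_{\min}(F,\bar x)$. Stability means that these *Hoffman constants* stay bounded when $F$ is slightly perturbed.

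Error bounds go back to Hoffman [5]. Their stability was studied by Luo & Tseng [9] and Azé & Corvellec [1] for linear systems, and by Deng [3] for finite convex systems. The semi-infinite criteria are Theorems 4 (local) and 8 (global) of [10]. Their proofs pass through separate theorems for a single inequality. They use the subdifferential characterization of Hoffman constants, the formula for the subdifferential of a maximum, and, in both directions, Ekeland's principle.

For Banach space extensions, see Kruger, Ngai & Théra [8] and Kruger, López & Théra [7]. Wei, Théra & Yao [13–15] give versions in terms of directional derivatives, which still rely on a slope characterization of Hoffman constants and on Ekeland's principle. The semi-infinite global theorem in [14] also restricts the perturbations further, including by an additional inclusion between active sets.

Our proof of the global theorem rests on two observations.

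- One minimization shows that the criterion of [10] leaves only three possibilities: $f$ has a sharp minimum with value zero, or $S_F$ is bounded and has a Slater point, or $f$ decreases linearly along a sequence tending to infinity. In each case a chord estimate gives stability, with no need to compare the subdifferentials of $f$ and $g$.
- If the linear test perturbations vanish at one fixed point, chosen to be a Slater point when there is one, then a single inequality yields both parts of the criterion.

Several ingredients are known. The chord estimate is Robinson's [11]. The third possibility is the Slater condition for the recession function, which gives an error bound by Deng [2]. The second and third possibilities already appear together in Deng's characterization of well-conditioned finite convex systems [3]; see [9] for the linear case. The linear perturbations are those of [7, 10, 13–15], and our derivation of the asymptotic part of the criterion follows [10, 13]. Our contribution is the reduction of the full theorem to these ingredients through the two observations above.

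The only calculus rule needed for the two criteria is the following case of the sum rule [12, Theorem 23.8], valid for finite convex $f$ and $\tau>0$:

$$x\text{ minimizes } f+\tau\|\cdot-y\|\quad\Longrightarrow\quad \partial f(x)\cap\tau B^*\ne\emptyset. \tag{3}$$

Such a minimization is the familiar finite-dimensional substitute for Ekeland's principle (see [4]), and the proof uses it once.

Sections 2 and 3 prove the local and global criteria. Section 4 is a supplement, not needed for either, on the size of the perturbed constants.

## 2 Stability of local error bounds

The closeness of $G$ to $F$ at a point $\bar x$ is expressed by the conditions

$$\sup_{t\in T}|f_t(\bar x)-g_t(\bar x)|<\varepsilon, \tag{4}$$

$$|(f_t-g_t)(x)-(f_t-g_t)(\bar x)|\le\varepsilon\|x-\bar x\|\quad\text{for all } t\in T,\ x\in\mathbb R^n. \tag{5}$$

Adding them and taking maxima over $t$ gives

$$|f(x)-g(x)|\le\varepsilon(1+\|x-\bar x\|)\quad\text{for all }x\in\mathbb R^n. \tag{6}$$

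All our upper bounds come from Robinson's chord argument [11].

**Lemma 1** *If $g(y)\le0<g(x)$, then*

$$d(x,S_G)\le\frac{\|x-y\|}{g(x)-g(y)}\,g(x). \tag{7}$$

*If $g(y)<0$ and $S_G\subseteq B(y,R)$, then $c_{\min}(G)\le R/|g(y)|$.*

**Proof.** Let $g(x)>0$. Put $\lambda:=g(x)/(g(x)-g(y))$ and $w:=(1-\lambda)x+\lambda y$. Convexity gives $g(w)\le0$, and $\|x-w\|=\lambda\|x-y\|$, which proves (7). Under the additional assumptions,

$$\|x-w\|=\frac{\lambda}{1-\lambda}\|w-y\|\le\frac{g(x)}{|g(y)|}\,R. \qquad\square$$

The next lemma treats a sharp minimum, the only case in which individual constraints matter. Its compactness argument is the standard one behind the formula for the directional derivative of a maximum (cf. [6]).

**Lemma 2** *Let $f(\bar x)=0$, $rB^*\subseteq\partial f(\bar x)$ and $0<\varepsilon<r$. If $G$ satisfies (5), $S_G\neq\emptyset$ and $T_f(\bar x)\subseteq T_g(\bar x)$, then $c_{\min}(G)\le(r-\varepsilon)^{-1}$.*

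**Proof.** Fix $x$ and put $h:=x-\bar x$. Since $f\ge r\|\cdot-\bar x\|$, the compact sets

$$K_s:=\{t\in T: f_t(\bar x+sh)\ge rs\|h\|\},\qquad 0<s\le1,$$

are nonempty. They are nested, because convexity and $f_t(\bar x)\le0$ make $f_t(\bar x+sh)/s$ nondecreasing in $s$. Take $t$ in their intersection. Letting $s\downarrow0$ gives $f_t(\bar x)=0$, so $t\in T_f(\bar x)\subseteq T_g(\bar x)$. Then (5) and $t\in K_1$ give

$$g(x)-g(\bar x)\ge g_t(x)-g_t(\bar x)\ge f_t(x)-\varepsilon\|h\|\ge(r-\varepsilon)\|x-\bar x\|.$$

Thus $\bar x$ minimizes $g$, and $g(\bar x)\le0$ because $S_G\ne\emptyset$. Now apply (7) with $y=\bar x$. □

For necessity we use one kind of perturbation. Given $y\ne z$ and $\eta>0$, choose $u$ of dual norm one with $\langle u,y-z\rangle=\|y-z\|$. The *$\eta$-tilt of $F$ at $z$ towards $y$* is the system

$$g_t:=f_t+\eta\langle u,\cdot-z\rangle,\qquad t\in T.$$

It satisfies $g=f+\eta\langle u,\cdot-z\rangle$ and $g_t(z)=f_t(z)$. Each $f_t-g_t$ has Lipschitz constant $\eta$, and $T_g(x)=T_f(x)$ for all $x$.

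**Theorem 3** ([10, Theorem 4]) *For a system $F$ and a point $\bar x$ with $f(\bar x)=0$, the following are equivalent:*

*(i) $0\notin\operatorname{Bdry}\partial f(\bar x)$.*

*(ii) There are $c,\varepsilon>0$ such that $c_{\min}(G,\bar x)\le c$ for every system $G$ satisfying $\bar x\in S_G$, (4), (5) and, in case $0\in\operatorname{Int}\partial f(\bar x)$, the inclusion $T_f(\bar x)\subseteq T_g(\bar x)$.*

**Proof.** *(i) ⇒ (ii).* If $0\in\operatorname{Int}\partial f(\bar x)$, use Lemma 2. Otherwise $0\notin\partial f(\bar x)$, so $f(y)<0$ for some $y$. For small $\varepsilon$, (6) gives $g(y)\le f(y)/2$. Then (7) gives $c_{\min}(G,\bar x)\le2\|\bar x-y\|/|f(y)|$.

*(ii) ⇒ (i).* Suppose $0\in\operatorname{Bdry}\partial f(\bar x)$, and let $\eta>0$. Since $0\in\partial f(\bar x)$, we have $f\ge0$. Since $\eta B^*\not\subseteq\partial f(\bar x)$, there is $y$ with $f(y)<\eta\|y-\bar x\|$. By convexity, the same inequality holds at every point of the segment $(\bar x,y]$.

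Let $G$ be the $\eta$-tilt at $\bar x$ towards $y$. As $f\ge0$, the set $S_G$ lies in the half-space $\langle u,\cdot-\bar x\rangle\le0$. Hence, for $x\in(\bar x,y]$,

$$d(x,S_G)\ge\langle u,x-\bar x\rangle=\|x-\bar x\|,\qquad 0<g(x)<2\eta\|x-\bar x\|.$$

So $c_{\min}(G,\bar x)\ge1/(2\eta)$, which contradicts (ii) for small $\eta$. □

## 3 Stability of global error bounds

The equivalence of (i) and (ii) below is [10, Theorem 8]. Statement (iii) is the intermediate step that shortens its proof. We write $\operatorname{Lip}$ for the Lipschitz constant on $\mathbb R^n$ and set $\inf\emptyset=+\infty$.

**Theorem 4** *For a system $F$ with $S_F\ne\emptyset$, the following are equivalent:*

*(i) There is $\tau>0$ such that*

$$\inf\{d(0,\operatorname{Bdry}\partial f(x)): f(x)=0\}>\tau \tag{8}$$

*and the asymptotic qualification condition holds:*

*$(\mathcal{AQC})$ If $x_k\in S_F$, $\|x_k\|\to\infty$, $f(x_k)/\|x_k\|\to0$ and $x_k^*\in\partial f(x_k)$, then $\liminf_k\|x_k^*\|>\tau$.*

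*(ii) For each $\bar x\in\mathbb R^n$ there are $c,\varepsilon>0$ such that $c_{\min}(G)\le c$ for every system $G$ satisfying (4) and*

$$S_G\ne\emptyset,\qquad \sup_{t\in T}\operatorname{Lip}(f_t-g_t)<\varepsilon, \tag{9}$$

$$T_f(x)\subseteq T_g(x)\quad\text{for each }x\in S_F\text{ with }0\in\operatorname{Int}\partial f(x). \tag{10}$$

*(iii) One of the following holds:*

- *(a) $f(z)=0$ and $0\in\operatorname{Int}\partial f(z)$ for some $z$;*
- *(b) $\inf f<0$ and $S_F$ is bounded;*
- *(c) $\liminf_{\|x\|\to\infty}f(x)/\|x\|<0$.*

**Proof.** *(i) ⇒ (iii).* If $f\ge0$, any $z\in S_F$ has $f(z)=0$ and $0\in\partial f(z)$, so (8) gives (a).

Suppose that $\inf f<0$ and that (b) and (c) both fail. Then there are $y_k\in S_F$ with $\|y_k\|\to\infty$. Since (c) fails, $f+\tau\|\cdot-y_k\|$ is coercive and has a minimizer $x_k$. In particular,

$$f(x_k)+\tau\|x_k-y_k\|\le f(y_k)\le0.$$

Thus $x_k\in S_F$. Moreover $\|x_k\|\to\infty$, since along a bounded subsequence the left side would tend to $+\infty$. As $f(x_k)\le0$ and (c) fails, $f(x_k)/\|x_k\|\to0$. But (3) supplies $x_k^*\in\partial f(x_k)$ with $\|x_k^*\|\le\tau$, contrary to $(\mathcal{AQC})$.

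*(iii) ⇒ (ii).* Fix $\bar x$. Condition (9) implies (5) at every base point, so (6) holds.

*Case (a).* Apply Lemma 2 at $z$.

*Case (b).* Choose $y$ with $f(y)<0$ and $R$ with $S_F\subseteq B(y,R)$. Then $f$ has a positive minimum on the sphere $\|x-y\|=R$. For small $\varepsilon$, (6) gives $g>0$ on this sphere and $g(y)\le f(y)/2$. The convex set $S_G$ contains $y$ and misses the sphere, so it lies in $B(y,R)$. Lemma 1 gives $c_{\min}(G)\le2R/|f(y)|$.

*Case (c).* Choose $a>0$ and $y_k$ with $\|y_k\|\to\infty$ and $f(y_k)\le-a\|y_k\|$. Let $\varepsilon<a$. By (6),

$$-g(y_k)\ge(a-\varepsilon)\|y_k\|-\varepsilon(1+\|\bar x\|).$$

For each $x\notin S_G$, apply (7) with $y=y_k$ and let $k\to\infty$. This gives $c_{\min}(G)\le(a-\varepsilon)^{-1}$.

*(ii) ⇒ (i).* Fix $z\in S_F$, with $f(z)<0$ if such a point exists. Take $c,\varepsilon$ from (ii) for $\bar x=z$. Let $0<\tau<1/c$, and choose $\eta\in(0,\varepsilon)$ with $\sigma:=1/c-\eta>\tau$. We claim that

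$$x\ne z,\quad f(x)>-\eta\|x-z\|,\quad x^*\in\partial f(x)\quad\Longrightarrow\quad\|x^*\|\ge\sigma. \tag{11}$$

Indeed, let $G$ be the $\eta$-tilt at $z$ towards $x$. It satisfies (4), (9) and (10), and we have $g(x)>0$ and $x^*+\eta u\in\partial g(x)$. Hence $g(x)\le\langle x^*+\eta u,x-w\rangle$ for all $w\in S_G$, and so

$$g(x)\le(\|x^*\|+\eta)\,d(x,S_G)\le(\|x^*\|+\eta)\,c\,g(x).$$

Dividing by $c\,g(x)$ proves (11).

Every sequence in $(\mathcal{AQC})$ eventually satisfies the hypotheses of (11), so $(\mathcal{AQC})$ holds. If $f(z)<0$, then (11) also applies at every zero of $f$. This gives (8), since subdifferentials are closed.

Otherwise $f\ge0$. Then $0\in\partial f(x)$ for every $x\in S_F$, so (11) forces $S_F=\{z\}$. Statement (ii) with $G=F$ now says that $f\ge c^{-1}\|\cdot-z\|$. Thus $c^{-1}B^*\subseteq\partial f(z)$, and (8) holds again. □

**Remark 5** Our statement makes two points in [10, Theorem 8] explicit.

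First, the conclusion of (ii) is printed there as $c_{\min}(G,\bar x)\le c$. Both directions of the proof there concern the global constant $c_{\min}(G)$, which we have used.

Second, the assumption $S_F\ne\emptyset$, stated in [10, Theorem 7], is needed here too. For the single function $f(x)=e^x$, statement (i) holds vacuously, whereas $e^x-\delta$ has Hoffman constant $1/\delta$ for every $\delta>0$.

**Remark 6** In cases (b) and (c) we used only (6) and the convexity of $g$. In these cases the conclusion therefore holds for every convex $g$ satisfying (6), and the feasibility of $g\le0$ is automatic.

## 4 Application to the size of perturbed Hoffman constants

Theorem 4 asks only for some constant $c$, but the proof in [10] also gives the estimate $c_{\min}(G)\le(\tau-2\sqrt\varepsilon-\varepsilon)^{-1}$ for small $\varepsilon$. A more careful choice of the chord in Lemma 1 recovers the limit $1/\tau$, with an error of order $\varepsilon$.

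**Proposition 7** *Let $S_F\neq\emptyset$, let statement (i) of Theorem 4 hold with the constant $\tau$, and fix $\bar x$. There is $\eta>0$ such that, for $0<\varepsilon<\min\{\eta,\tau\}$, every system $G$ satisfying (4), (9) and (10) has*

$$c_{\min}(G)\le\frac{\eta+\varepsilon}{(\eta-\varepsilon)(\tau-\varepsilon)}.$$

**Proof.** If $f\ge0$, then (8) gives $\tau B^*\subseteq\partial f(z)$ for $z\in S_F$, and Lemma 2 applies. If $\liminf_{\|x\|\to\infty}f(x)/\|x\|\le-\tau$, use case (c) above with $a\uparrow\tau$. So assume that $\inf f<0$ and that this lower limit exceeds $-\tau$.

We first show that $f<0$ on the closed set $Z:=\{y:\partial f(y)\cap\tau B^*\ne\emptyset\}$. At a zero $p$ of $f$ we have $0\notin\partial f(p)$. By (8), all subgradients at $p$ then have norm greater than $\tau$, so $p\notin Z$.

If $f(y)>0$, let $p$ be a point of $S_F$ nearest to $y$, so that $f(p)=0$. The Lagrange multiplier rule under Slater's condition [12, §28] gives $0\in\partial\|\cdot-y\|(p)+\mu\,\partial f(p)$ for some $\mu\ge0$, and $\mu>0$ because $p\ne y$. Hence some $p^*\in\partial f(p)$ satisfies

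$$f(y)\ge\langle p^*,y-p\rangle=\|p^*\|\,\|y-p\|>\tau\|y-p\|.$$

Every $y^*\in\partial f(y)$ satisfies $f(y)\le\|y^*\|\,\|y-p\|$, so $y\notin Z$.

Put $\rho(y):=1+\|y-\bar x\|$. There is $\eta>0$ with $f\le-\eta\rho$ on $Z$. Otherwise some sequence $y_k\in Z$ would have $f(y_k)/\rho(y_k)\to0$. It would either cluster at a zero of $f$ in $Z$ or violate $(\mathcal{AQC})$.

Now let $g(x)>0$, and let $y$ minimize the coercive function $f+\tau\|\cdot-x\|$. Then $f(x)-f(y)\ge\tau\|x-y\|$, and $y\in Z$ by (3). From (6) we get $g(y)\le-(\eta-\varepsilon)\rho(y)$, so $D:=g(x)-g(y)\ge(\eta-\varepsilon)\rho(y)$. Using (6) again, with $\rho(x)\le\rho(y)+\|x-y\|$, we obtain

$$D\ge(\tau-\varepsilon)\|x-y\|-2\varepsilon\rho(y)\ge(\tau-\varepsilon)\|x-y\|-\frac{2\varepsilon}{\eta-\varepsilon}D.$$

Thus $\|x-y\|/D$ is at most the stated constant, and (7) finishes the proof. □

Conversely, the proof of Theorem 4 shows that if one constant $c$ serves in (ii) for every $\bar x$, then (i) holds for every $\tau\in(0,1/c)$. The infimum of such constants $c$ is therefore the reciprocal of the supremum of the constants $\tau$ in (i).
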